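\documentclass[11pt]{article}
\usepackage{float,times,amsmath,amssymb,amsthm,bm,fullpage}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}\newcommand{\bF}{\bm{F}}\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}\newcommand{\bL}{\bm{L}}
\newcommand{\bP}{\bm{P}}\newcommand{\bQ}{\bm{Q}}\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}\newcommand{\bT}{\bm{T}}\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}\newcommand{\bPi}{\bm{\Pi}}
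\newcommand{\bPhi}{\bm{\Phi}}\newcommand{\bPsi}{\bm{\Psi}}

\begin{document}

\title{BlendSVD: Near-Optimal SVD of Gaussian and Log-Concave Random Matrices from Entries Chosen in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that subsampling gives a near-optimal SVD of a Gaussian random matrix with arbitrary mean and arbitrary correlations, without any incoherence assumption. For every known Gaussian law on $M\times N$ matrices, a fixed set of $O(r/\eps)$ rows, $O(r/\eps)$ columns and a small core determines a rank $r$ approximation whose squared Frobenius error is within $1+\eps$ of optimal, in expectation and with probability $0.9$. This is $O((M+N)r/\eps)$ entries. For $\eps\le1/4$ and $\min\{M,N\}\ge 2r/\eps^2$, even adaptive methods need this many to meet the bound in expectation. For an unknown log-concave law, our method BlendSVD learns where to sample from polylogarithmically many training matrices. It matches the entry count up to polylogarithmic factors, with an additive error on which the cost depends polylogarithmically.
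\end{abstract}

\section{Introduction}

A near-optimal rank $r$ approximation of an $M\times N$ matrix can be recovered from small random sketches \cite{HMT,BWZ,TYUC}. Forming the sketches, however, touches every entry. When entries are expensive to measure, simulate or load, one would like to decide beforehand on a few of them and ignore the others.

SketchyCoreSVD, due to Bajaj, Wang and Wang \cite{BWW}, does this with uniformly sampled rows, columns and a core block. Its analysis assumes incoherence of both the singular vectors and the computed bases, and its error bound grows as the sampling ratios shrink. Conditions of the incoherence type also underlie the guarantees for skeleton approximation \cite{CD,CY} and matrix completion \cite{KLLST}; see the recent survey \cite{EKN}. They can be dropped for special classes such as positive semidefinite matrices, where entries are chosen adaptively \cite{MW,BCW}.\footnote{Appendix~\ref{sec:prior} compares these results and records the origins of our tools.}

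Some assumption is unavoidable, because a single large entry can hide anywhere. Yet the matrices tested in \cite{BWW} include cardiac scans, tissue spectra, videos and flow simulations, and each of these is one outcome of an experiment that can be repeated. It is natural to treat such a matrix as random, and the standard model is a Gaussian process. We ask whether this alone makes subsampling as accurate as the full SVD. The difficulty is that the SVD adapts its two subspaces to each outcome, and there may be no fixed column space or row space that competes with it.

We answer the question affirmatively, for every mean and covariance. Our contributions are:
\begin{itemize}
\item A structure theorem. For a Gaussian matrix, removing a fixed column space \emph{and} a fixed row space of dimension $O(r)$ leaves at most $8$ times the optimal mean squared rank $r$ error. Under a fourth moment condition with constant $\kappa$, the same holds with dimension $O(\kappa r)$.
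\item BlendSVD, which attains the factor $1+\eps$ for any log-concave law, up to a small additive term. It uses polylogarithmically many training matrices and then $(M+N)r/\eps$ non-adaptive entries, up to polylogarithmic factors.
\item For known Gaussian laws, the bound $O((M+N)r/\eps)$ with no logarithm and no additive term, and a matching lower bound for the expected error on large matrices.
\end{itemize}
To our knowledge, no relative-error guarantee from a sublinear number of entries was known for these classes. Our results concern random matrices, so they complement the worst-case results for a single incoherent matrix.

\section{Algorithm}

\subsection{BlendSVD}

Let $\bA\in\R^{M\times N}$ be random and let $1\le r\le\min\{M,N\}$. Write $[[\bA]]_r$ for a best rank $r$ approximation and $\tau_r(\bA)=\|\bA-[[\bA]]_r\|_F$. \emph{Training matrices} are independent copies of $\bA$, available in full. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

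The method has positive integer parameters $h,b,J,\alpha,d$. Put $n=2bhJ$ and $m=\lceil 8n\log(3n)\rceil$.
\begin{enumerate}
\item Choosing the entries. This is done once, before $\bA$ is seen.
\begin{itemize}
\item Start from empty orthonormal bases $\bU,\bV$ and repeat the following $J$ times. For $b$ new training matrices, form $\bE_l=(\bI-\bU\bU^*)\bA_l(\bI-\bV\bV^*)$. Enlarge the span of $\bU$ by the $2bh$ leading eigenvectors of $\sum_l\bE_l\bE_l^*$, and the span of $\bV$ by those of $\sum_l\bE_l^*\bE_l$. If there are fewer eigenvectors, take all.
\item Draw $m$ row indices independently, with probabilities $\pi_i$ proportional to $\|\bU^{(i,:)}\|_2^2$. Let $\bPhi\in\R^{m\times M}$ have one row $\bm{e}_i^*/\sqrt{m\pi_i}$ for each draw. Start over until $\sigma_{\min}^2(\bPhi\bU)\ge1/2$. Obtain $\bPsi\in\R^{m\times N}$ from $\bV$ in the same way, independently.
\item Apply \eqref{eq:blend} below to $\alpha$ new training matrices, and define $\bT=(t_{ij})$ by
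$$
t_{ij}^2=\alpha^2\sum_{l=1}^{\alpha}(\bA_l-\hat{\bA}_l)_{ij}^2 .
$$
Put each position $(i,j)$ into a set $\Lambda$ independently, with probability (reading $0/0$ as $0$)
$$
p_{ij}=\min\Big\{1,\ (M+N)d\Big(\frac{t_{ij}^2}{\|\bT\|_F^2}+\frac1{MN}\Big)\Big\}.
$$
\end{itemize}
\item Building sketches. Read the chosen rows and columns of $\bA$ and the entries in $\Lambda$. Form
$$
\bX=(\bPhi\bU)^\dagger\bPhi\bA,\qquad
\bY=\bA\bPsi^*((\bPsi\bV)^\dagger)^*,\qquad
\bZ=(\bPhi\bU)^\dagger\bPhi\bY .
$$
\item Computations.
\begin{itemize}
\item Blend the three sketches into the initial approximation
\begin{equation}\label{eq:blend}
\hat{\bA}=\bU\bX+\bY\bV^*-\bU\bZ\bV^*.
\end{equation}
\item For each $(i,j)\in\Lambda$ with $|(\bA-\hat{\bA})_{ij}|\le t_{ij}$, add $(\bA-\hat{\bA})_{ij}/p_{ij}$ to that entry of $\hat{\bA}$. Call the result $\tilde{\bA}$. The final approximation is $[[\tilde{\bA}]]_r$.
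\end{itemize}
\end{enumerate}

At most $(M+N)(m+2d)$ entries of $\bA$ are read on average. The matrix $\tilde{\bA}$ is kept as a low-rank matrix plus a sparse one, which suits iterative SVD solvers. The table lists the costs after Step~1.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|}
\hline
$\bX$, $\bY$, $\bZ$ & $O(nm(M+N))$\\ \hline
sparse correction & $O(n|\Lambda|)$\\ \hline
product of $\tilde{\bA}$ or $\tilde{\bA}^*$ with a vector & $O(n(M+N)+|\Lambda|)$\\ \hline
\end{tabular}
\end{table}

\subsection{Theoretical Guarantees}

Formula \eqref{eq:blend} is exact whenever $(\bI-\bU\bU^*)\bA(\bI-\bV\bV^*)=\bm 0$. This asks much less than $\bA=\bU\bU^*\bA$ or $\bA=\bA\bV\bV^*$. We first show that fixed bases can make this two-sided residual small. The only property of the law that we need is the following.

\begin{definition}\label{def:regular}
A random matrix $\bA$ with finite fourth moments is $\kappa$-regular, $\kappa\ge1$, if for all deterministic $\bL,\bR$ the matrix $\bW=\bL\bA\bR$ satisfies
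$$
\E\|\bW\bW^*\|_F^2\le\kappa\,\psi(\bW)^2,\qquad\text{where}\quad
\psi(\bW)^2=\|\E\bW\bW^*\|_F^2+\|\E\bW^*\bW\|_F^2 .
$$
\end{definition}

We call $\bA$ Gaussian, or log-concave, if the joint law of its $MN$ entries is so. Nonzero means and singular covariances are allowed. By Lemma~\ref{lem:regular}, Gaussian matrices are $4$-regular and log-concave matrices are $C\log(3MN)$-regular. Affine functions of independent variables with bounded kurtosis are $O(1)$-regular.

\begin{theorem}\label{thm:structure}
Let $\bA$ be $\kappa$-regular and let $k\ge8\kappa r$ be an integer. There are deterministic $\bU,\bV$, each with at most $2k$ orthonormal columns, such that
$$
\rho^2:=\E\|(\bI-\bU\bU^*)\bA(\bI-\bV\bV^*)\|_F^2\le 8\,\E\tau_r(\bA)^2 .
$$
They can be chosen so that, in addition, the following hold.
\begin{itemize}
\item[(a)] If $\bA$ is log-concave and $k\ge C_0\kappa r$, then $\Prob\{\tau_r(\bA)^2\ge c_0\rho^2\}\ge0.95$. Here $C_0\ge8$ and $c_0\in(0,1]$ are absolute constants.
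\item[(b)] If the law of $\bA$ is invariant under $\bA\mapsto\bS\bA\bS'^*$ for a group of pairs $(\bS,\bS')$ of permutation matrices, then $\bU\bU^*$ commutes with every $\bS$ and $\bV\bV^*$ with every $\bS'$.
\end{itemize}
\end{theorem}

\begin{remark*}
Conversely, $\E\tau_{4k}(\bA)^2\le\rho^2$. So, up to a factor $O(\kappa)$ in the rank and $8$ in the mean squared error, the truncated SVD is no better than one fixed linear projection.

If the group in (b) is transitive on rows and on columns, then all rows of $\bU$ have the same norm, and so do all rows of $\bV$. By Lemma~\ref{lem:blend}, formula \eqref{eq:blend} with these bases gives $\E\|\bA-\hat{\bA}\|_F^2\le32\,\E\tau_r(\bA)^2$ from $O(\kappa r\log(2\kappa r))$ rows and columns drawn with \emph{uniform} probabilities. The sampling ratio does not enter this bound.
\end{remark*}

The next theorem needs no knowledge of the law beyond the class to which it belongs. Its probabilities and expectations are over the training matrices, the sampling and $\bA$.

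\begin{theorem}\label{thm:learn}
Let $\eps,\gamma\in(0,1)$ and $\ell=\log(3MN/(\eps\gamma))$.
\begin{itemize}
\item[(a)] If $\bA$ is $\kappa$-regular, $b=\lceil8\kappa\rceil$ and $J=\lceil\log_2(4\sqrt{2\kappa h}/\gamma)\rceil$, then the initial approximation satisfies
$$
\E\|\bA-\hat{\bA}\|_F^2\le8\,\E\tau_h(\bA)^2+\gamma\,\E\|\bA\|_F^2 .
$$
\item[(b)] There are parameters, depending only on $M,N,r,\eps,\gamma$, with which BlendSVD uses $O(\ell^2)$ training matrices and reads $O((M+N)r\ell^4/\eps)$ entries of $\bA$ on average, and for every log-concave $\bA$,
$$
\|\bA-[[\tilde{\bA}]]_r\|_F^2\le(1+\eps)\,\tau_r(\bA)^2+\gamma\,\E\|\bA\|_F^2
$$
with probability at least $0.9$. The inequality also holds with expectations taken on both sides.
\end{itemize}
\end{theorem}

For a known Gaussian law, the logarithmic factors and the additive term can be removed. The sampling pattern then consists of rows, columns and a small core, as in \cite{BWW}, although our core is a set of entries rather than a block.

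\begin{theorem}\label{thm:gauss}
Let $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] For every Gaussian $\bA$ there is a deterministic set $\Omega$ of positions, depending only on $r$, $\eps$ and the law of $\bA$, for which $\bar{\bA}=\E[\bA\mid\bA_\Omega]$ satisfies
$$
\|\bA-[[\bar{\bA}]]_r\|_F^2\le(1+\eps)\,\tau_r(\bA)^2
$$
with probability at least $0.9$, and also with expectations taken on both sides. The set $\Omega$ consists of $O(r/\eps)$ rows, $O(r/\eps)$ columns and $O\big(r^2/\eps^2+(r/\eps)\log^3(M+N)\big)$ further entries. In all cases $|\Omega|=O((M+N)r/\eps)$.
\item[(b)] If $\eps\le1/4$ and $\min\{M,N\}\ge2r/\eps^2$, there is a Gaussian $\bA$ with the following property. Any algorithm that reads at most $(M+N)r/(8\eps)$ entries and returns a matrix $\bB$ has
$$
\E\|\bA-\bB\|_F^2>(1+\eps)\,\E\tau_r(\bA)^2 .
$$
The algorithm may be adaptive and randomized, may know the law, and may return a matrix of any rank.
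\end{itemize}
\end{theorem}

\begin{remark*}
In the statements that hold with probability $0.9$, the benchmark $\tau_r(\bA)$ is the optimal error of the very matrix that was drawn. Theorem~\ref{thm:gauss} counts entries only, and makes no claim on the cost of finding $\Omega$ or evaluating $\bar{\bA}$.
\end{remark*}

\section{Examples}

We illustrate the scope of the theorems on a few models. We report no numerical experiments, and we have not optimized the constants.

\subsection{Background and Flicker}

Fix unit vectors $\bm u,\bm v$, and let $\bA=\bm u\bm g^*+\bm f\bm v^*$ with independent $\bm g\sim\mathcal N(\bm0,\bI/N)$ and $\bm f\sim\mathcal N(\bm0,\bI/M)$. For constant $\bm v$, this is a video with a random still background and a fixed region of random brightness. Every outcome has rank at most two. Since $\E\bA\bA^*=\bm u\bm u^*+\bI/M$, any fixed column space of dimension $k$ leaves mean squared error at least $1-k/M$, and row spaces fare no better. The two-sided residual vanishes for $\bU=\bm u$ and $\bV=\bm v$. If $\bm u$ is a coordinate vector, then the matrix is maximally coherent, and sampling a fraction $p$ of the rows uniformly misses the essential row with probability $1-p$.

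\subsection{Time-Varying Data and Random Fields}

Let the columns of $\bA$ be linear observations of a linear dynamical system with jointly Gaussian initial state, forcing and measurement noise. Then $\bA$ is Gaussian. All our upper bounds apply, whether or not the system is stable, time-invariant or of low order. A stationary Gaussian field on a periodic space--time grid also has a transitive symmetry group, so the remark on uniform sampling applies to it.

\subsection{Parametric Families}

If $\bA=\bB_0+\sum_a x_a\bB_a$ and $\bm x$ is uniform on a cube or any other convex body, then $\bA$ is log-concave. Theorem~\ref{thm:learn} gives one sampling pattern that serves most parameter values. The bounds on its size and on the number of training matrices do not depend on the number of parameters.

\subsection{A Law That Must Be Excluded}

Let $\bA$ have a single nonzero entry, equal to one, at a uniformly random position. It has rank one, and finding it takes $\Omega(MN)$ queries. Here Definition~\ref{def:regular} forces $\kappa\ge MN/(M+N)$.

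\appendix
\section{Earlier Algorithms and Tools}\label{sec:prior}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Methods that access the whole matrix.} CUR approximations reach the factor $1+\eps$ with $O(r/\eps)$ rows and columns \cite{BW}, selected after reading $\bA$. Linear sketches of size $O((M+N)r/\eps)+\mathrm{poly}(r/\eps)$ also suffice \cite{BWZ}. Sketches have been learned from training data \cite{IVY} and shared across a parametric family \cite{KL}, but they are still multiplied with all of $\bA$. In \cite{PN}, CUR indices are reused along a parameter path and updated adaptively.
\end{minipage}}

\smallskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Methods that subsample.} Under incoherence, the error factors in \cite{CD,BWW} grow with the inverse sampling ratio, and the factor in \cite{KLLST} is $r^{1.5+o(1)}$. For positive semidefinite matrices, $Nr/\eps$ adaptive queries are necessary and, up to logarithms, sufficient \cite{MW,BCW}. Recovery of Gaussian processes from point values is classical \cite{Ri}. Its usual benchmark is the best linear approximation, not the SVD of each outcome.
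\end{minipage}}

\smallskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Tools.} If a real linear space of matrices contains only matrices of rank at most $r$, then one pair of $r$-dimensional subspaces makes all their two-sided residuals vanish \cite{Fl,FR}. Theorem~\ref{thm:structure} is a stable, dimension-free version of this fact. Its proof uses a regularized form of operator scaling \cite{Gu}, namely the matrix Dyson equation \cite{HRS}, which was linked to noncommutative rank in \cite{HMS}. Formula \eqref{eq:blend} is Gordon's blending \cite{Go} of two leverage score regressions \cite{DMM}. The sparse correction is entrywise importance sampling \cite{AM}.
\end{minipage}}

\section{Proof of Theorem 1}

We first record which laws are regular. The proof is in Section~\ref{sec:regular}.

\begin{lemma}\label{lem:regular}
Gaussian matrices are $4$-regular, and log-concave matrices are $C\log(3MN)$-regular. If the $x_a$ are independent with $\E x_a=0$, $\E x_a^2=1$ and $\E x_a^4\le\beta$, then $\bB_0+\sum_ax_a\bB_a$ is $4\beta$-regular for all deterministic $\bB_0,\bB_a$.
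\end{lemma}

For part (a) we use the inequality of Carbery and Wright, applied to the quadratic polynomial $\|\cdot\|_F^2$.

\begin{lemma}[\cite{CW}]\label{lem:small}
If $\bW$ is log-concave and $\E\|\bW\|_F^2>0$, then $\Prob\{\|\bW\|_F^2\le t\,\E\|\bW\|_F^2\}\le C\sqrt t$ for all $t>0$.
\end{lemma}

We also need a deterministic inequality. If $\bW=\bL\bA\bR$ with $\|\bL\|_2,\|\bR\|_2\le1$, then $\tau_r(\bW)\le\tau_r(\bA)$. Applying Cauchy--Schwarz to the $r$ largest squared singular values of $\bW$ gives
\begin{equation}\label{eq:head}
\|\bW\|_F^2\le\tau_r(\bA)^2+\sqrt r\,\|\bW\bW^*\|_F .
\end{equation}

We turn to the main proof. Take the group in (b) to be trivial if none is given. Among all pairs of invariant subspaces of dimension at most $2k$, choose one that minimizes $\rho$. The minimum exists by compactness, and (b) holds by construction. We may assume $\rho>0$. Put $\lambda=\rho^2/(4k)$.

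\textbf{Balancing.} Consider the pairs of symmetric matrices $\bm0\preceq\bL\preceq\bI_M$ and $\bm0\preceq\bR\preceq\bI_N$ such that $\bL$ commutes with every $\bS$ and $\bR$ with every $\bS'$. They form a compact convex set. By invariance of the law, the continuous map
$$
(\bL,\bR)\mapsto\Big(\big(\bI+\lambda^{-1}\E\bA\bR\bA^*\big)^{-1},\ \big(\bI+\lambda^{-1}\E\bA^*\bL\bA\big)^{-1}\Big)
$$
sends this set into itself. Brouwer's theorem gives a fixed point $(\bL,\bR)$. For $\bW=\bL^{1/2}\bA\bR^{1/2}$, the fixed point equations read
$$
\E\bW\bW^*=\lambda(\bI-\bL),\qquad\E\bW^*\bW=\lambda(\bI-\bR).
$$
These two matrices have the same trace. Let $\delta=\Tr(\bI-\bL)=\Tr(\bI-\bR)$. The eigenvalues of $\bI-\bL$ and $\bI-\bR$ lie in $[0,1]$, so
\begin{equation}\label{eq:balanced}
\E\|\bW\|_F^2=\lambda\delta,\qquad\psi(\bW)^2\le2\lambda^2\delta .
\end{equation}

\textbf{Bound for $\delta$.} Let $\bU_0$ and $\bV_0$ span the eigenspaces of $\bL$ and $\bR$ with eigenvalues below $1/2$. These subspaces are invariant and have dimension at most $2\delta$. Since $\bI-\bU_0\bU_0^*\preceq2\bL$ and $\bI-\bV_0\bV_0^*\preceq2\bR$,
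$$
\E\|(\bI-\bU_0\bU_0^*)\bA(\bI-\bV_0\bV_0^*)\|_F^2\le4\,\E\Tr(\bL\bA\bR\bA^*)=4\lambda\delta=\rho^2\delta/k .
$$
If $\delta<k$, this contradicts the minimality of $\rho$. Hence $\delta\ge k$ and $\lambda\delta\ge\rho^2/4$.

\textbf{Bound for $\tau_r(\bA)$.} By regularity and \eqref{eq:balanced},
\begin{equation}\label{eq:headmean}
\sqrt r\,\E\|\bW\bW^*\|_F\le\lambda\sqrt{2\kappa r\delta}\le\lambda\delta\sqrt{2\kappa r/k}\le\lambda\delta/2 .
\end{equation}
Taking expectations in \eqref{eq:head} gives $\E\tau_r(\bA)^2\ge\lambda\delta/2\ge\rho^2/8$.

In part (a), $\bW$ is a linear image of $\bA$ and so is log-concave. By Lemma~\ref{lem:small}, there is an absolute $c_1\in(0,1]$ such that $\|\bW\|_F^2\ge c_1\lambda\delta$ except with probability $1/40$. If $C_0$ is large enough, the middle bound in \eqref{eq:headmean} and Markov's inequality give $\sqrt r\|\bW\bW^*\|_F\le c_1\lambda\delta/2$ except with probability $1/40$. When both inequalities hold, \eqref{eq:head} gives $\tau_r(\bA)^2\ge c_1\lambda\delta/2\ge c_1\rho^2/8$. \qed

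\subsection{Proof of Lemma~\ref{lem:regular}}\label{sec:regular}

In each case we can write $\bW=\bL\bA\bR=\bW_0+\sum_ax_a\bW_a$, where $\bm x$ is centered with identity covariance. In the first two cases $\bm x$ is Gaussian or log-concave, of dimension at most $MN$. Put $\bG_0=\bW_0^*\bW_0$ and $\bG=\sum_{a\ge1}\bW_a^*\bW_a$, so that $\E\bW^*\bW=\bG_0+\bG$. It suffices to prove
$$
\mathcal V:=\E\|\bW\bW^*-\E\bW\bW^*\|_F^2\le\kappa\,\|\bG_0+\bG\|_F^2 .
$$

Suppose that $\operatorname{Var}f(\bm x)\le C_P\,\E\|\nabla f(\bm x)\|_2^2$ for smooth $f$. This Poincar\'e inequality holds with $C_P=1$ in the Gaussian case, and with $C_P=C\log(3MN)$ in the log-concave case \cite{Kl}. Applying it to each entry of $\bW\bW^*$ gives
$$
\mathcal V\le C_P\sum_a\E\|\bW_a\bW^*+\bW\bW_a^*\|_F^2\le4C_P\Tr\big((\bG_0+\bG)\bG\big)\le4C_P\|\bG_0+\bG\|_F^2 .
$$

In the independent case, $\bW\bW^*-\E\bW\bW^*$ equals
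$$
\sum_ax_a(\bW_a\bW_0^*+\bW_0\bW_a^*)+\sum_a(x_a^2-1)\bW_a\bW_a^*+\sum_{a<a'}x_ax_{a'}(\bW_a\bW_{a'}^*+\bW_{a'}\bW_a^*).
$$
The mean squared Frobenius norms of the three sums are at most $4\Tr(\bG_0\bG)$, $(\beta-1)\Tr\bG^2$ and $2\Tr\bG^2$. The third sum is uncorrelated with the other two. Therefore $\mathcal V\le8\Tr(\bG_0\bG)+2\beta\Tr\bG^2\le4\beta\|\bG_0+\bG\|_F^2$. \qed

\section{Proof of Theorem 2}

We begin with four lemmas. The first bounds the price of replacing the two orthogonal projections by sampled regressions.

\begin{lemma}\label{lem:blend}
Fix $\bA$ and bases $\bU,\bV$ with at most $n$ columns each, and let $m\ge8n\log(3n)$. Then, over the draw of $\bPhi$ and $\bPsi$,
$$
\E\|\bA-\hat{\bA}\|_F^2\le4\|(\bI-\bU\bU^*)\bA(\bI-\bV\bV^*)\|_F^2 .
$$
\end{lemma}
\begin{proof}
Let $\bP=\bU(\bPhi\bU)^\dagger\bPhi$ and $\bQ=\bV(\bPsi\bV)^\dagger\bPsi$, an empty basis giving the zero matrix. By the matrix Chernoff inequality \cite[Theorem~5.1.1]{Tr}, a draw of $\bPhi$ is rejected with probability at most $ne^{-m/(8n)}\le1/2$.

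Let $\bU^*\bm x=\bm0$. Before conditioning on acceptance, $\bU^*\bPhi^*\bPhi\bm x$ is an average of $m$ independent centered vectors, and its mean squared norm is at most $(n/m)\|\bm x\|_2^2$. For an accepted draw, $\|\bP\bm x\|_2\le2\|\bU^*\bPhi^*\bPhi\bm x\|_2$. Hence
$$
\E\|(\bI-\bP)\bm x\|_2^2=\|\bm x\|_2^2+\E\|\bP\bm x\|_2^2\le(1+8n/m)\|\bm x\|_2^2\le2\|\bm x\|_2^2 .
$$
The same holds for $\bQ$ and $\bV$. Since $\bP\bU=\bU$ and $\bQ\bV=\bV$,
$$
\bA-\hat{\bA}=(\bI-\bP)\bA(\bI-\bQ)^*=(\bI-\bP)\bE(\bI-\bQ)^*,\qquad\bE=(\bI-\bU\bU^*)\bA(\bI-\bV\bV^*).
$$
Apply the bound to the rows of $(\bI-\bP)\bE$, and then to the columns of $\bE$.
\end{proof}

The second lemma is the source of the rate $1/\eps$, where the triangle inequality would give $1/\eps^2$. It says that only one block of a perturbation affects the truncation error to first order. No spectral gap is assumed. The proof is in Section~\ref{sec:trunc}.

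\begin{lemma}\label{lem:trunc}
For every $\bH\in\R^{M\times N}$ there are orthogonal projectors $\bPi,\bPi'$ of a common rank $s\ge r$, depending only on $\bH$ and $r$, with the following property. Write $\xi(\bF)=\|\bPi\bF\bPi'\|_2/\sqrt s$. Then for all $\bF$ and all $\bB$ of rank at most $r$,
$$
2\langle\bF,\bB-[[\bH]]_r\rangle-\big(\|\bH-\bB\|_F^2-\tau_r(\bH)^2\big)\le8r\|\bF\|_2^2+16r\,\tau_r(\bH)\,\xi(\bF).
$$
\end{lemma}

The third follows by integrating the tail bound in the matrix Bernstein inequality.

\begin{lemma}[{\cite[Theorem~6.1.1]{Tr}}]\label{lem:bern}
Let $\bW$ be a sum of independent centered $M\times N$ matrices, each of spectral norm at most $K$. If $\|\E\bW\bW^*\|_2$ and $\|\E\bW^*\bW\|_2$ are at most $\sigma^2$, then
$$
\E\|\bW\|_2^2\le C\sigma^2\log(M+N)+CK^2\log^2(M+N).
$$
\end{lemma}

The last one converts bounds in terms of $\rho$ into relative error bounds.

\begin{lemma}\label{lem:finish}
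Let $\rho$ be as in Theorem~\ref{thm:structure}(a), and let $\eta\ge0$. Suppose that
$$
\|\bA-\bB\|_F^2\le(1+\eps/2)\tau_r(\bA)^2+\Xi,\qquad\Xi\ge0,\qquad\E\Xi\le c_0\eps\rho^2/40+\eta/20 .
$$
Then $\|\bA-\bB\|_F^2\le(1+\eps)\tau_r(\bA)^2+\eta$, with probability at least $0.9$ and in expectation.
\end{lemma}
\begin{proof}
Each of the events $\Xi\le c_0\eps\rho^2/2+\eta$ and $c_0\rho^2\le\tau_r(\bA)^2$ has probability at least $0.95$. For the expectation, use $\E\tau_r(\bA)^2\ge0.95\,c_0\rho^2$.
\end{proof}

\textbf{Proof of (a).} Put $\theta=\E\tau_h(\bA)^2$. Condition on the bases at the start of a round, and let $\bE=(\bI-\bU\bU^*)\bA(\bI-\bV\bV^*)$. The residuals $\bE_1,\dots,\bE_b$ are independent copies of $\bE$. Let $\bG=b^{-1}\sum_l\bE_l\bE_l^*$. By regularity,
$$
\E\|\bG-\E\bE\bE^*\|_F^2\le b^{-1}\E\|\bE\bE^*\|_F^2\le\psi(\bE)^2/8 .
$$
Consider the span of the $h$ leading left singular vectors of all the $\bE_l$. It has dimension at most $bh$, so the eigenvalues of $\bG$ after the first $bh$ sum to at most $\hat\theta=b^{-1}\sum_l\tau_h(\bA_l)^2$. The eigenvalues after the first $2bh$ are therefore each at most $\hat\theta/(bh)$, and their squares sum to at most $\hat\theta^2/(bh)$.

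Let $\bE_+$ be the two-sided residual of $\bA$ for the enlarged bases, and let $\bPi_+$ project onto the orthogonal complement of the enlarged $\bU$. With the batch fixed, $\bm0\preceq\E\bE_+\bE_+^*\preceq\bPi_+(\E\bE\bE^*)\bPi_+$. Thus
$$
\|\E\bE_+\bE_+^*\|_F\le\|\bG-\E\bE\bE^*\|_F+\hat\theta/\sqrt{bh}.
$$
The same argument applies on the right, because $\|\bE^*\bE\|_F=\|\bE\bE^*\|_F$. Combining the two sides and averaging over the batch,
$$
\E\psi(\bE_+)\le\tfrac12\psi(\bE)+\theta\sqrt{2/(bh)} .
$$
Initially $\psi(\bA)\le\sqrt2\,\E\|\bA\|_F^2$. So the residual $\bE_J$ after $J$ rounds has $\E\psi(\bE_J)\le2^{-J}\sqrt2\,\E\|\bA\|_F^2+\theta\sqrt{8/(bh)}$. By \eqref{eq:head} with $h$ in place of $r$, and by regularity,
$$
\E\|\bE_J\|_F^2\le\theta+\sqrt{\kappa h}\,\E\psi(\bE_J)\le2\theta+\tfrac{\gamma}{4}\E\|\bA\|_F^2 .
$$
Lemma~\ref{lem:blend} completes the proof of (a).

\textbf{Parameters for (b).} Let $\kappa=C\log(3MN)$ as in Lemma~\ref{lem:regular}, let $k=\lceil C_0\kappa r\rceil$ and $h=4k$, and take $b,J$ as in (a). Let $\alpha=\lceil C_1\ell\rceil$ and $d=\lceil C_2r\ell^4/\eps\rceil$, with absolute constants $C_1,C_2\ge1$ fixed below. Then $b,J=O(\ell)$, $n=O(r\ell^3)$ and $m=O(r\ell^4)$, which gives the stated counts. Let $\rho$ be as in Theorem~\ref{thm:structure}. Since $\E\tau_h(\bA)^2\le\rho^2$, part (a) gives
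\begin{equation}\label{eq:rho1}
\rho_1^2:=\E\|\bA-\hat{\bA}\|_F^2\le8\rho^2+\gamma\,\E\|\bA\|_F^2 .
\end{equation}
Also $\E\|\bT\|_F^2=\alpha^3\rho_1^2$. Split $\bA-\hat{\bA}=\bE'+\bE''$, where $\bE''$ keeps the entries that exceed $t_{ij}$ in absolute value. Then
$$
\bF:=\tilde{\bA}-\bA=\bW-\bE'',\qquad W_{ij}=\big(p_{ij}^{-1}1_{\{(i,j)\in\Lambda\}}-1\big)E'_{ij}.
$$
Take $\bPi,\bPi',s,\xi$ from Lemma~\ref{lem:trunc} with $\bH=\bA$.

\textbf{Bound for $\bE''$.} Condition on $\bU,\bV,\bPhi,\bPsi$. An entry $x=(\bA-\hat{\bA})_{ij}$ is then a linear function of $\bA$, hence log-concave. Let $w^2=\E x^2$, and assume $w>0$. Borell's lemma \cite{Borell} gives $\Prob\{|x|>uw\}\le Ce^{-cu}$ for $u>0$, and so $\E x^4\le Cw^4$. The Paley--Zygmund inequality gives $\Prob\{x^2\ge w^2/2\}\ge c$. Hence $t_{ij}\ge\alpha w/\sqrt2$ except with probability $(1-c)^\alpha$, and $\Prob\{|x|>t_{ij}\}\le Ce^{-c\alpha}$. By Cauchy--Schwarz and summation over the entries,
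\begin{equation}\label{eq:bias}
\E\|\bE''\|_F^2\le Ce^{-c\alpha}\rho_1^2 .
\end{equation}

\textbf{Bound for $\bW$.} Condition on everything except $\Lambda$. If $\bT=\bm0$ or $d\ge M+N$, then $\bW=\bm0$, so assume otherwise. The entries of $\bW$ are independent and centered, and they vanish where $p_{ij}=1$. At the other positions, the definition of $p_{ij}$ and the arithmetic--geometric mean inequality give
$$
\E W_{ij}^2\le\frac{t_{ij}^2}{p_{ij}}\le v^2:=\frac{\|\bT\|_F^2}{(M+N)d}\le\frac{\|\bT\|_F^2}{d^2},\qquad
|W_{ij}|\le\frac{t_{ij}}{p_{ij}}\le\frac{\|\bT\|_F\sqrt{MN}}{2(M+N)d}\le\frac{\|\bT\|_F}{d}.
$$
Lemma~\ref{lem:bern} applies to $\bW$ with $\sigma^2=(M+N)v^2$, and to $\bPi\bW\bPi'$ with $\sigma^2=sv^2$. Using $d\ge\ell$ and removing the conditioning,
\begin{equation}\label{eq:noise}
\E\|\bW\|_2^2\le C\alpha^3\rho_1^2\,\ell/d,\qquad\E\xi(\bW)^2\le C\alpha^3\rho_1^2\,\ell^2/d^2 .
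\end{equation}

\textbf{Combining the bounds.} Let $\bB=[[\tilde{\bA}]]_r$ and $g=\|\bA-\bB\|_F^2-\tau_r(\bA)^2$. Expanding $\|\tilde{\bA}-\bB\|_F^2\le\|\tilde{\bA}-[[\bA]]_r\|_F^2$ gives $g\le2\langle\bF,\bB-[[\bA]]_r\rangle$. By Lemma~\ref{lem:trunc} applied to $2\bF$,
\begin{align*}
g&\le2\langle2\bF,\bB-[[\bA]]_r\rangle-g\le32r\|\bF\|_2^2+32r\,\tau_r(\bA)\xi(\bF)\\
&\le\tfrac\eps2\tau_r(\bA)^2+\Xi,\qquad\text{where}\quad\Xi=32r\|\bF\|_2^2+512r^2\xi(\bF)^2/\eps .
\end{align*}
Both $\|\bE''\|_2$ and $\xi(\bE'')$ are at most $\|\bE''\|_F$. So \eqref{eq:bias} and \eqref{eq:noise} give
$$
\E\Xi\le C\rho_1^2\Big(\frac{r^2}{\eps}e^{-c\alpha}+\frac{\alpha^3r\ell}{d}+\frac{\alpha^3r^2\ell^2}{\eps d^2}\Big).
$$
Since $e^\ell\ge3r/\eps$, we can choose first $C_1$ and then $C_2$ so that $\E\Xi\le c_0\eps\rho_1^2/320$. By \eqref{eq:rho1}, Lemma~\ref{lem:finish} applies with $\eta=\gamma\,\E\|\bA\|_F^2$. \qed

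\subsection{Proof of Lemma~\ref{lem:trunc}}\label{sec:trunc}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bH$, and put $s=\max\{r,\#\{i:\sigma_i>\sigma_r/2\}\}$. Let $\bPi,\bPi'$ project onto the first $s$ left and right singular vectors. Split the SVD as $\bH=\bH_1+\bH_2+\bH_3$, according to $i\le r$, $r<i\le s$ and $i>s$. Thus $\bH_1=[[\bH]]_r$. With $\bD=\bB-\bH_1$,
$$
g:=\|\bH-\bB\|_F^2-\tau_r(\bH)^2=\|\bD\|_F^2-2\langle\bH_2+\bH_3,\bD\rangle .
$$
Because $2\|\bH_3\|_2\le\sigma_r$, the matrix $\bH_1$ is also a best rank $r$ approximation of $\bH_1+\bH_2+2\bH_3$. This means that $\|\bD\|_F^2-2\langle\bH_2+2\bH_3,\bD\rangle\ge0$, and so
$$
2g\ge\|\bD\|_F^2-2\langle\bH_2,\bD\rangle .
$$
Write $\bD=\bD_0+\bD_1$ with $\bD_0=\bPi\bB\bPi'-\bH_1$ and $\bD_1=\bB-\bPi\bB\bPi'$. These two matrices are orthogonal, and each has rank at most $2r$. Setting $x=\|\bD_0\|_F$ and $y=\|\bD_1\|_F$, we get
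$$
2g\ge y^2+f,\qquad f=x^2-2\langle\bH_2,\bD_0\rangle .
$$
We have $f\ge0$, since $\bH_1$ approximates $\bH_1+\bH_2$ at least as well as $\bPi\bB\bPi'$ does. The compression of $\bD_0$ to the singular vectors with $r<i\le s$ equals that of $\bB$, so it has rank at most $r$. Hence $\langle\bH_2,\bD_0\rangle\le ax$, where $a=\|[[\bH_2]]_r\|_F$. Together these facts give $f\ge(x-2a)_+^2$. Therefore
\begin{align*}
2\langle\bF,\bD\rangle-g
&\le\Big(2\sqrt{2r}\,\|\bF\|_2\,y-\tfrac12y^2\Big)+\Big(2\sqrt{2r}\,\|\bPi\bF\bPi'\|_2\,x-\tfrac12(x-2a)_+^2\Big)\\
&\le8r\|\bF\|_2^2+4\sqrt{2r}\,a\,\|\bPi\bF\bPi'\|_2 .
\end{align*}
It remains to check that $a^2s\le8r\,\tau_r(\bH)^2$. If $s\le2r$, this follows from $a\le\tau_r(\bH)$. If $s>2r$, it follows from $a^2\le r\sigma_r^2$ and $\tau_r(\bH)^2\ge(s-r)\sigma_r^2/4\ge s\sigma_r^2/8$. \qed

\section{Proof of Theorem 3}

Say that a square matrix $\bP$ \emph{reads} a set $\Delta$ if its columns outside $\Delta$ vanish. Then $\bP\bm x$ depends only on the coordinates of $\bm x$ in $\Delta$. We use two known selection results in the following form.

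\begin{lemma}\label{lem:select}
Let $\bG$ be positive semidefinite with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $k\ge1$ be an integer.
\begin{itemize}
\item[(i)] Some $\bP$ reads at most $2k$ indices and has $\Tr\big((\bI-\bP)\bG(\bI-\bP)^*\big)\le2\sum_{i>k}\lambda_i$.
\item[(ii)] Some $\bP$ reads at most $Ck$ indices and has $\|(\bI-\bP)\bG(\bI-\bP)^*\|_2\le\Tr(\bG)/k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bPi$ project onto the span of the columns of $\bG^{1/2}$ in a set $\Delta$. Then $\bPi\bG^{1/2}=\bG^{1/2}\bP^*$ for some $\bP$ that reads $\Delta$, and $(\bI-\bP)\bG(\bI-\bP)^*=\bG^{1/2}(\bI-\bPi)\bG^{1/2}$.

By \cite{GS}, every matrix $\bB$ has at most $2k$ columns whose span leaves squared Frobenius error at most $\frac{2k+1}{k+1}\tau_k(\bB)^2$. Taking $\bB=\bG^{1/2}$ gives (i).

By \cite{CNW}, if $\|\bB\|_2\le1$ and $\|\bB\|_F^2\le k$, there is a diagonal $\bD$ with $O(k)$ nonzero entries such that $\|\bB^*\bD^2\bB-\bB^*\bB\|_2\le1/2$. Assume $\bG\ne\bm0$, and take $\bB=\bG^{1/2}(\bG+\lambda\bI)^{-1/2}$ with $\lambda=\Tr(\bG)/k$. We obtain $\bG^{1/2}\bD^2\bG^{1/2}\succeq(\bG-\lambda\bI)/2$. Let $\Delta$ be the support of $\bD$. If $\bPi\bm y=\bm0$, then $\bD\bG^{1/2}\bm y=\bm0$, and so $\bm y^*\bG\bm y\le\lambda\|\bm y\|_2^2$. Thus $\|\bG^{1/2}(\bI-\bPi)\|_2^2\le\lambda$, which is (ii).
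\end{proof}

For a centered random matrix $\bE$, let $\operatorname{Cov}(\bE)$ be the $MN\times MN$ covariance matrix of its entries.

\begin{lemma}[\cite{BBvH}]\label{lem:free}
Let $\bE$ be a centered Gaussian $M\times N$ matrix with $\|\E\bE\bE^*\|_2\le\sigma^2$, $\|\E\bE^*\bE\|_2\le\sigma^2$ and $\|\operatorname{Cov}(\bE)\|_2\le v^2$. Then
$$
\E\|\bE\|_2^2\le C\sigma^2+Cv^2\log^3(M+N).
$$
\end{lemma}

The bound in \cite{BBvH} is $\E\|\bE\|_2\le C\sigma+Cv\log^{3/2}(M+N)$. The form above follows because $\operatorname{Var}\|\bE\|_2\le v^2$, by the Gaussian Poincar\'e inequality.

Finally, recall the optimality of Gaussian conditioning. For a fixed set $\Omega$, the residual $\bE_\Omega=\bA-\E[\bA\mid\bA_\Omega]$ is centered, Gaussian and independent of $\bA_\Omega$. The error of any other estimate computed from $\bA_\Omega$ equals $\bE_\Omega$ plus a function of $\bA_\Omega$. Hence, for every nonnegative quadratic form $\mathcal Q$ and every such estimate $\bB$,
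\begin{equation}\label{eq:best}
\E\mathcal Q(\bE_\Omega)\le\E\mathcal Q(\bA-\bB).
\end{equation}
This lets us control different quadratic forms by different estimates.

\textbf{First rows and columns.} Apply Theorem~\ref{thm:structure} with $\kappa=4$ and $k=\lceil4C_0r\rceil$, obtaining $\bU,\bV,\rho$. The eigenvalues of $\E\bA(\bI-\bV\bV^*)\bA^*$ after the first $2k$ sum to at most $\rho^2$. By Lemma~\ref{lem:select}(i), some $\bP$ reads at most $4k$ indices and satisfies
$$
\E\|(\bI-\bP)\bA(\bI-\bV\bV^*)\|_F^2\le2\rho^2 .
$$
So the eigenvalues of $\E\bA^*(\bI-\bP)^*(\bI-\bP)\bA$ after the first $2k$ sum to at most $2\rho^2$. A second application gives $\bQ$, reading at most $4k$ indices, with
$$
\E\|(\bI-\bP)\bA(\bI-\bQ)^*\|_F^2\le4\rho^2 .
$$
Let $\Omega_0$ consist of the corresponding rows and columns, and write $\bE_0=\bE_{\Omega_0}$. The estimate $\bP\bA+\bA\bQ^*-\bP\bA\bQ^*$ is computed from $\bA_{\Omega_0}$. By \eqref{eq:best}, $\E\|\bE_0\|_F^2\le4\rho^2$.

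\textbf{Further rows and columns, and the core.} Put $d=\lceil C_3r/\eps\rceil$ and $d'=\lceil d^2+d\log^3(M+N)\rceil$. The matrices $\E\bE_0\bE_0^*$, $\E\bE_0^*\bE_0$ and $\operatorname{Cov}(\bE_0)$ all have trace at most $4\rho^2$. Apply Lemma~\ref{lem:select}(ii) to them with parameters $d$, $d$ and $d'$. This selects $O(d)$ rows, $O(d)$ columns and $O(d')$ single entries. Add them to $\Omega_0$ to form $\Omega$.

The set $\Omega$ has the stated shape. If $r/\eps\le M+N$, its size is $O((M+N)r/\eps)$. Otherwise $|\Omega|\le MN\le(M+N)r/\eps$.

Let $\bE=\bE_\Omega=\bA-\bar{\bA}$. If $\bP_1$ is the matrix from the first of the three applications, then $\bP_1\bE_0$ is computed from $\bA_\Omega$. So $(\bI-\bP_1)\bE_0$ is the error of an estimate to which \eqref{eq:best} applies. The other two applications work in the same way, and we conclude that
$$
\E\|\bE\|_F^2\le4\rho^2,\qquad
\max\{\|\E\bE\bE^*\|_2,\|\E\bE^*\bE\|_2\}\le\frac{4\rho^2}{d},\qquad
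\|\operatorname{Cov}(\bE)\|_2\le v^2:=\frac{4\rho^2}{d'} .
$$
Lemma~\ref{lem:free} now gives $\E\|\bE\|_2^2\le C\rho^2/d$.

\textbf{Truncation.} Take $\bPi,\bPi',s,\xi$ from Lemma~\ref{lem:trunc} with $\bH=\bar{\bA}$, which is independent of $\bE$. Given $\bar{\bA}$, the block $\bPi\bE\bPi'$ is, in orthonormal coordinates, a centered Gaussian $s\times s$ matrix with covariance at most $v^2\bI$. Adding a suitable independent centered Gaussian matrix turns it into $v$ times a standard Gaussian matrix. The latter has mean squared spectral norm at most $Cs$. By Jensen's inequality,
$$
\E\xi(\bE)^2\le Cv^2\le C\rho^2/d^2 .
$$
Apply Lemma~\ref{lem:trunc} with $\bF=\bE$ and $\bB=[[\bA]]_r$, and use $\tau_r(\bar{\bA})\le\tau_r(\bA)+\|\bE\|_F$:
\begin{align*}
\|\bA-[[\bar{\bA}]]_r\|_F^2-\tau_r(\bA)^2
&=2\langle\bE,\bB-[[\bar{\bA}]]_r\rangle-\big(\|\bar{\bA}-\bB\|_F^2-\tau_r(\bar{\bA})^2\big)\\
&\le8r\|\bE\|_2^2+16r\big(\tau_r(\bA)+\|\bE\|_F\big)\xi(\bE)\le\tfrac\eps2\tau_r(\bA)^2+\Xi,
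\end{align*}
where $\Xi=8r\|\bE\|_2^2+16r\|\bE\|_F\,\xi(\bE)+128r^2\xi(\bE)^2/\eps$. By Cauchy--Schwarz,
$$
\E\Xi\le C\rho^2\Big(\frac rd+\frac{r^2}{\eps d^2}\Big)\le\frac{c_0\eps\rho^2}{40}
$$
once the absolute constant $C_3$ is large enough. Lemma~\ref{lem:finish} with $\eta=0$ proves (a).

\subsection{The Lower Bound}

By transposition we may assume $N\ge M$. Let $w=\lfloor M/r\rfloor\ge1/\eps^2$. Form $r$ groups of $w$ rows each, and set any remaining rows to zero. A \emph{cell} is the intersection of a group with a column, so there are $rN$ cells. In each cell let the entries be $g+z_1,\dots,g+z_w$, where all variables are standard normal and independent, also across cells. Replacing every entry by the mean of its cell gives a matrix of rank at most $r$. Hence
$$
\E\tau_r(\bA)^2\le rN(w-1).
$$

Fix the random choices of the algorithm. Each query is determined by the earlier answers. So, given the whole transcript, $\bA$ has the conditional law that it would have if the queried positions had been fixed in advance. In a cell with $q$ observed entries, $g$ has conditional variance $1/(q+1)$, and the conditional variances of the entries sum to
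$$
(w-q)\Big(1+\frac1{q+1}\Big)=w-1+\phi(q),\qquad\phi(q)=\frac{w+1}{q+1}-q .
$$
The function $\phi$ is convex and decreasing. The algorithm reads at most $rN/(4\eps)$ entries, so the average of $q$ over the cells is at most $1/(4\eps)$. Since $\eps\le1/4$, the average of $\phi(q)$ is at least
$$
\phi\Big(\frac1{4\eps}\Big)\ge2\eps w-\frac1{4\eps}\ge\frac74\,\eps w .
$$
The conditional mean squared error of any output is at least the sum of the conditional variances. Therefore
$$
\E\|\bA-\bB\|_F^2\ge rN\big(w-1+\tfrac74\eps w\big)>(1+\eps)\,\E\tau_r(\bA)^2 ,
$$
which proves (b). \qed

\end{document}
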